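\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\sgb}{\texttt{SGB}\xspace}
\newcommand{\lbsgb}{\texttt{LB-SGB}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Exponential Weights Simplify\\ the Analysis of Log-Barrier Gradient Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesani, Papini, and Restelli recently proved that the Log-Barrier Stochastic Gradient Bandit (\lbsgb) reaches average sub-optimality $\epsilon$ within $\mathcal{O}(K^{11/2}\Delta^{-2}\epsilon^{-5})$ samples, with no hypothesis on how often the best arm is played. Their proof combines non-uniform smoothness, a growth condition on the noise, and convergence to stationary points. We give a short, self-contained proof that needs none of the three. We write the policy update multiplicatively and apply $e^x\le 1+x+x^2$. The second-order error is then controlled by the current sub-optimality, so the progress term absorbs it and the bound telescopes. The argument recovers the theorem under its original tuning, allows tied arms, and gives the gap-free bound $\mathcal{O}(K^4\epsilon^{-5})$ with a larger learning rate. The same one-step inequality also proves their $\widetilde{\mathcal{O}}(\epsilon^{-1})$ last-iterate theorem.
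\end{abstract}

\section{Introduction}
\label{sec:intro}

The Stochastic Gradient Bandit \citep[\sgb,][]{sutton2018} is the softmax Policy Gradient (PG) method for Multi-Armed Bandits (MABs). \citet{mei2023} obtained an $\mathcal{O}(\epsilon^{-1})$ sample complexity for it with a constant learning rate. \citet{baudry2025} then observed that this bound involves a constant $c^*$, the largest second moment of the inverse probability of the optimal arm, which the analysis leaves uncontrolled.

In response, \citet{cesani2026} studied \lbsgb, which adds a log-barrier to the objective. Their main result is an $\mathcal{O}(\epsilon^{-5})$ guarantee that does not involve $c^*$. It improves on the $\epsilon^{-6}$ rates known for log-barrier PG without variance reduction \citep{zhang2021,yuan2022}. They also show that the rate $\widetilde{\mathcal{O}}(\epsilon^{-1})$ survives regularization when $c^*$ is bounded. Their proofs, the only ones we know of for these two theorems, pass through a long chain of estimates in parameter space. In this work we follow the action probabilities instead.

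\textbf{Contributions}. We leave the algorithm unchanged and replace its analysis. Specifically:
\begin{itemize}
\item We bound the effect of one update with a scalar inequality for the exponential, without computing a Hessian (Lemma~\ref{lem:step});
\item We deduce the worst-case theorem of \citep{cesani2026} from this lemma alone, and remove its no-ties assumption and its dependence on the gap (Theorem~\ref{thm:worst});
\item With one more short lemma, we recover their last-iterate theorem (Theorem~\ref{thm:last}) and lower the worst-case rate to $\mathcal{O}(\epsilon^{-4})$ when there are no ties (Corollary~\ref{cor:four}).
\end{itemize}
Appendix~\ref{apx:related} credits the ideas we borrow. Appendix~\ref{apx:proofs} contains all the proofs, none of which relies on a cited result. The main theorem needs only Appendices~\ref{apx:step} and~\ref{apx:worst}.

\section{Preliminaries}
\label{sec:prelim}

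\textbf{Notation.} Let $[K]\coloneqq\{1,\dots,K\}$ with $K\ge2$. We write $\mathbf{e}_a$ for the $a$-th basis vector, $\mathbf{1}$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The expectation $\E_t$ is conditional on the history before round $t$.

\textbf{$K$-armed Bandit.} In round $t=0,1,\dots$ the learner plays $a_t\in[K]$ and observes a reward $Y_t\in[-R,R]$, whose mean given the history and $a_t$ is $r(a_t)$. The constant $R$ is called $R_{\max}$ in \citep{cesani2026}. Fix an optimal arm $a^*$. The gap of arm $a$ and the sub-optimality of the current policy $\pi_t$ are
\[
\ell(a)\coloneqq r(a^*)-r(a)\in[0,2R],\qquad \delta_t\coloneqq\ip{\pi_t}{\ell}=r(a^*)-\ip{\pi_t}{r}\in[0,2R].
\]
Both theorems of \citep{cesani2026} use the next condition. We impose it only where stated.

\begin{assumption}[No ties]
\label{asm:ties}
$\Delta\coloneqq\min_{a\ne a'}|r(a)-r(a')|>0$.
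\end{assumption}

\textbf{The \lbsgb Algorithm.} Fix a learning rate $\alpha>0$ and a barrier parameter $\eta>0$, and put $\kappa\coloneqq K/\eta$. Starting from $\theta_0=0$, the algorithm draws $a_t$ from $\pi_t(a)\propto e^{\theta_t(a)}$ and sets
\begin{equation}
\label{eq:update}
\theta_{t+1}=\theta_t+\alpha g_t,\qquad g_t\coloneqq Y_t(\mathbf{e}_{a_t}-\pi_t)+w_t,\qquad w_t\coloneqq\tfrac1\eta(\mathbf{1}-K\pi_t).
\end{equation}
Note that $\|w_t\|^2=\kappa^2(\|\pi_t\|^2-1/K)\le\kappa^2$. Averaging over the arm and the reward gives
\begin{equation}
\label{eq:mean}
\bar g_t\coloneqq\E_t[g_t]=h_t+w_t,\qquad h_t(a)\coloneqq\pi_t(a)\bigl(r(a)-\ip{\pi_t}{r}\bigr)=\pi_t(a)\bigl(\delta_t-\ell(a)\bigr).
\end{equation}
Each $\theta_t$ is bounded, so every expectation below is finite.

\section{Limitations of the Gradient-Norm Analysis}
\label{sec:limits}

Global smoothness and bounded variance lead to the rate $\epsilon^{-6}$ \citep{yuan2022}. To do better, one shows that the second-order error of a step is small near a solution. \citet{cesani2026} measure this error by the gradient norm $\|\bar g_t\|$, which takes four stages.
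\begin{enumerate}
\item The Hessian is bounded by the gradient norm, and an iterated integral inequality extends the bound to the segment between two iterates.
\item The noise is bounded by the gradient norm through the growth condition of \citet{mei2023}. Assumption~\ref{asm:ties} enters here.
\item These estimates yield a convergence theorem for the average squared gradient norm.
\item Iterates with a small gradient are shown to be near-optimal, and the others are counted.
\end{enumerate}
The quantity to be bounded, however, is $\delta_t$. If the error is measured by $\delta_t$ from the start, the first three stages give way to the lemma below, and the fourth becomes a one-line inequality.

\section{How Exponential Weights Help the Analysis}
\label{sec:step}

In this section, we describe the effect of a single update. Our potential is
\[
L_t\coloneqq\delta_t+D_t,\qquad D_t\coloneqq-\frac1\eta\sum_{a}\log\bigl(K\pi_t(a)\bigr),
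\]
which is the regularized objective of \citep{cesani2026} up to a sign and an additive constant. We have $D_0=0$, and $\log x\le x-1$ gives $D_t\ge0$. Hence
\begin{equation}
\label{eq:range}
L_0\le 2R\qquad\text{and}\qquad L_t\ge0\quad\text{for all }t.
\end{equation}
Let $v_t(a)\coloneqq g_t(a)-\ip{\pi_t}{g_t}$ be the centered update. The softmax ignores constant shifts, so \eqref{eq:update} is the exponential-weights step $\pi_{t+1}(a)\propto\pi_t(a)e^{\alpha v_t(a)}$.

\begin{lemma}[One-step Inequality]
\label{lem:step}
If $\kappa\le R$ and $\alpha\le 1/(3R)$, then, almost surely, $|v_t(a)|\le3R$ for every $a$, and
\begin{align}
\delta_{t+1}&\le\delta_t-\alpha\ip{h_t}{g_t}+\alpha^2\sum_a\pi_t(a)\,\ell(a)\,v_t(a)^2,\label{eq:stepdelta}\\
D_{t+1}&\le D_t-\alpha\ip{w_t}{g_t}+\alpha^2\kappa\sum_a\pi_t(a)\,v_t(a)^2.\label{eq:stepD}
\end{align}
\end{lemma}

Two choices make the proof of Lemma~\ref{lem:step} immediate. Centering makes the normalizer of $\pi_{t+1}$ at least one, and working with the non-negative gaps $\ell(a)$ lets us discard it in \eqref{eq:stepdelta}. The two error terms add up to at most $9\alpha^2R^2(\delta_t+\kappa)$. Thus the error is small for good policies even though we use only the worst-case size of the noise.

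\section{Convergence of \lbsgb}
\label{sec:conv}

We now state the two guarantees and check that each contains its counterpart in \citep{cesani2026}.

\subsection{Last-iterate Convergence with Bounded $c^*$}
\label{sec:last}

To use a learning rate that does not shrink with $\epsilon$, we need a finer bound on the error terms. Under Assumption~\ref{asm:ties}, let $M\coloneqq KR^2/\Delta^2$. Since $\Delta\le2R$ and $K\ge2$, we have $M\ge1/2$.

\begin{lemma}[Variance of the Update]
\label{lem:var}
Under Assumption~\ref{asm:ties},
\[
\E_t\Bigl[\sum_a\pi_t(a)v_t(a)^2\Bigr]\le 8M\|h_t\|^2+2\kappa^2 .
\]
\end{lemma}

\begin{theorem}[Last-iterate Rate]
\label{thm:last}
Under Assumption~\ref{asm:ties}, let $\alpha\le\Delta^2/(64KR^3)$ and suppose that $c^*\coloneqq\sup_t\E[\pi_t(a^*)^{-2}]$ is finite. For every $\beta$ with $2\kappa\sqrt{c^*}\le\beta\le c^*/\alpha$ and every $T\ge1$,
\begin{equation}
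\label{eq:last}
\E[\delta_T]\le\Bigl(1-\frac{\alpha\beta}{c^*}\Bigr)^T\delta_0+\beta .
\end{equation}
In particular, if $0<\epsilon\le2R$ and $\eta\ge4K\sqrt{c^*}/\epsilon$, then $\E[\delta_T]\le\epsilon$ for all $T\ge\frac{2c^*}{\alpha\epsilon}\log\frac{4R}{\epsilon}$.
\end{theorem}

To obtain the theorem in \citep[Section 6.1]{cesani2026}, take $\beta=\sqrt{2bc^*/\eta}$. The conditions on $\beta$ become $b\ge2K^2/\eta$ and $\alpha\le\sqrt{\eta c^*/(2b)}$. The constant $b=\mathcal{O}(K)$ and the learning rate chosen in their proof satisfy both, and that learning rate is below $\Delta^2/(64KR^3)$. Then \eqref{eq:last} reads
\[
\E[\delta_T]\le\Bigl(1-\sqrt{\tfrac{2\alpha^2b}{\eta c^*}}\Bigr)^T\delta_0+\sqrt{\tfrac{2bc^*}{\eta}},
\]
which is their bound with twice the contraction. Their choice $\eta=8bc^*\epsilon^{-2}$ corresponds to $\beta=\epsilon/2$. With their $\alpha=\Theta(\Delta^2K^{-3/2}R^{-3})$, it gives $T=\widetilde{\mathcal{O}}(c^*K^{3/2}R^3\Delta^{-2}\epsilon^{-1})$. Our largest learning rate saves a further factor $\sqrt K$. As in \citep{cesani2026}, $c^*$ refers to the run with the chosen $\alpha$ and $\eta$.

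\subsection{Worst-case Sample Complexity}
\label{sec:worst}

The main theorem requires neither a bound on $c^*$ nor Assumption~\ref{asm:ties}.

\begin{theorem}[Worst-case Sample Complexity]
\label{thm:worst}
Let $\epsilon>0$, $\eta=2K/\epsilon$, and $0<\alpha\le\epsilon^2/(288K^2R^3)$. Then \lbsgb satisfies
\begin{equation}
\label{eq:worst}
\frac1T\sum_{t=0}^{T-1}\E[\delta_t]\le\epsilon\qquad\text{for all}\quad T\ge\frac{128K^2R^2}{\alpha\epsilon^3}.
\end{equation}
\end{theorem}

The theorem in \citep[Section 6.2]{cesani2026} uses the same $\eta$ and the learning rate $\alpha=c\,\Delta^2K^{-7/2}\epsilon^2$, with a small constant $c$ depending on $R$. Since $\Delta\le2R$, this is admissible for every $c\le1/(1152R^5)$, and \eqref{eq:worst} gives exactly their bound
\[
T=\mathcal{O}\bigl(K^{11/2}\Delta^{-2}\epsilon^{-5}\bigr).
\]
The largest admissible learning rate can be set without knowing $\Delta$ and gives $T=\mathcal{O}(K^4R^5\epsilon^{-5})$.

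\subsection{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:worst} shows that the improvement from $\epsilon^{-6}$ to $\epsilon^{-5}$ does not depend on a growth condition for the noise. When such a condition is available, in the form of Lemma~\ref{lem:var}, it saves another power of $\epsilon$. Table~\ref{tab:rates} collects the bounds.

\begin{corollary}[Faster Rate without Ties]
\label{cor:four}
Under Assumption~\ref{asm:ties} and with $\eta=2K/\epsilon$, the guarantee \eqref{eq:worst} also holds for every $0<\alpha\le\epsilon\Delta^2/(960K^3R^4)$. The largest such $\alpha$ gives $T=\mathcal{O}(K^5R^6\Delta^{-2}\epsilon^{-4})$.
\end{corollary}

\begin{table}[ht]
\caption{Sample complexity of \lbsgb, with $R$ treated as a constant.}
\label{tab:rates}
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Sample Complexity & Iterate & Assumptions\\
\midrule
\citet{cesani2026} & $\widetilde{\mathcal{O}}(c^*K^{3/2}\Delta^{-2}\epsilon^{-1})$ & Last & No ties, $c^*<\infty$\\
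Theorem~\ref{thm:last} & $\widetilde{\mathcal{O}}(c^*K\Delta^{-2}\epsilon^{-1})$ & Last & No ties, $c^*<\infty$\\
\midrule
\citet{cesani2026} & $\mathcal{O}(K^{11/2}\Delta^{-2}\epsilon^{-5})$ & Average & No ties\\
Theorem~\ref{thm:worst} & $\mathcal{O}(K^{4}\epsilon^{-5})$ & Average & None\\
Corollary~\ref{cor:four} & $\mathcal{O}(K^{5}\Delta^{-2}\epsilon^{-4})$ & Average & No ties\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Both convergence theorems for \lbsgb follow from one exponential-weights inequality, and the worst-case theorem needs only one coordinate of the mean update in addition. We do not claim that the resulting rates are tight. The argument uses the linearity of $\delta_t$ in the policy, which fails in Markov Decision Processes (MDPs). Extending it to that setting would require controlling the change in the state distribution as well.

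\appendix

\section{Detailed Related Works}
\label{apx:related}

\textbf{Log-barrier PG.} The algorithm, the objective behind our potential, and the two theorems we reprove are taken from \citet{cesani2026}. That approximate stationary points of the barrier objective are near-optimal is due to \citet{agarwal2021}. \citet{zhang2021} and \citet{yuan2022} turned this into stochastic guarantees by counting the iterations with a large gradient. Inequality~\eqref{eq:dom} below is a pointwise form of these two ideas for MABs.

\textbf{Errors Controlled by the Loss.} \citet{vaswani2025} showed that the curvature of the unregularized softmax objective is bounded in terms of its sub-optimality, and used this to analyze PG with exact gradients; see also \citep{vaswani2026}. Inequality~\eqref{eq:stepdelta} expresses the same phenomenon. We derive it from the bound $e^x\le1+x+x^2$, in the manner of the analysis of Exp3 \citep{auer2002}. Absorbing an error proportional to the loss is the usual device behind small-loss bounds \citep[e.g.,][]{srebro2010}. Our contribution is the observation that these elementary tools suffice for \lbsgb.

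\textbf{Analyses of \sgb.} Lemma~\ref{lem:var} is a variant of the growth condition of \citet{mei2023}, proved here by comparing two independent draws from the policy. The proof of Theorem~\ref{thm:last} uses the \L{}ojasiewicz inequality of \citet{mei2020} and the Cauchy--Schwarz step of \citet{baudry2025}, and it arrives at a recurrence of the same form as in \citep{cesani2026}. \citet{lattimore2026} gives a Lyapunov proof of polylogarithmic regret for \sgb with a learning rate depending on the gaps and the horizon, and also applies the exponential bound, to individual logits. That analysis rests on concentration and stopping times, and it concerns the update without a barrier.

\section{Proofs}
\label{apx:proofs}

\subsection{Proofs for Section~\ref{sec:step}}
\label{apx:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $t$ from $\pi_t,g_t,v_t,h_t,w_t$. By \eqref{eq:update}, any two coordinates of $g$ differ by at most $2R+\kappa\le3R$. Hence $|v(a)|\le3R$ and $|\alpha v(a)|\le1$. The new policy is
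\[
\pi_{t+1}(a)=\frac{\pi(a)e^{\alpha v(a)}}{Z},\qquad Z\coloneqq\sum_a\pi(a)e^{\alpha v(a)}.
\]
For $|x|\le1$ we have $1+x\le e^x\le1+x+x^2$. Since $\ip{\pi}{v}=0$, this gives
\[
1\le Z\le1+\alpha^2\sum_a\pi(a)v(a)^2 .
\]
Using $Z\ge1$ and $\ell\ge0$ in the first line below, and $\log Z\le Z-1$ in the second,
\begin{align*}
\delta_{t+1}&\le\sum_a\pi(a)\ell(a)\bigl(1+\alpha v(a)+\alpha^2v(a)^2\bigr),\\
D_{t+1}&=D_t-\frac{\alpha}{\eta}\sum_av(a)+\kappa\log Z\le D_t-\frac{\alpha}{\eta}\sum_av(a)+\alpha^2\kappa\sum_a\pi(a)v(a)^2 .
\end{align*}
These are \eqref{eq:stepdelta} and \eqref{eq:stepD}, because substituting $v(a)=g(a)-\ip{\pi}{g}$ gives
\[
\sum_a\pi(a)\ell(a)v(a)=\sum_a\pi(a)\bigl(\ell(a)-\delta_t\bigr)g(a)=-\ip{h}{g},
\qquad
\frac1\eta\sum_av(a)=\ip{w}{g}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:last}}
\label{apx:last}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
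We again drop the index $t$. The probability that two independent draws from $\pi$ differ is
\[
q\coloneqq\sum_{a\ne a'}\pi(a)\pi(a')=1-\|\pi\|^2=\sum_a\pi(a)\|\mathbf{e}_a-\pi\|^2 .
\]
Since $v(a)=\ip{\mathbf{e}_a-\pi}{g}$, Cauchy--Schwarz gives $\sum_a\pi(a)v(a)^2\le q\|g\|^2$. By \eqref{eq:update}, $\E_t\|g\|^2\le2R^2q+2\kappa^2$. As $q\le1$, the expectation to be bounded is at most $2R^2q^2+2\kappa^2$. The gaps of distinct arms differ by at least $\Delta$, so
\[
\Delta q\le\sum_{a,a'}\pi(a)\pi(a')|\ell(a)-\ell(a')|\le2\sum_a\pi(a)|\ell(a)-\delta_t|=2\|h\|_1\le2\sqrt K\|h\| .
\]
Therefore $2R^2q^2\le8M\|h\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Note that $c^*\ge1$. If $\kappa>R$, then $\beta>2R\ge\delta_T$ and \eqref{eq:last} is trivial, so let $\kappa\le R$. The learning rate satisfies $\alpha\le1/(64RM)\le1/(32R)$, so Lemma~\ref{lem:step} applies. From \eqref{eq:stepdelta}, $\ell\le2R$, and Lemma~\ref{lem:var},
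\[
\E_t[\delta_{t+1}]\le\delta_t-\alpha\|h_t\|^2+\alpha|\ip{h_t}{w_t}|+2R\alpha^2\bigl(8M\|h_t\|^2+2\kappa^2\bigr).
\]
Each of the last two terms is at most $\frac\alpha4\|h_t\|^2+\alpha\kappa^2$: the first because $\|w_t\|\le\kappa$, the second by the bound on $\alpha$. Hence
\[
\E_t[\delta_{t+1}]\le\delta_t-\tfrac\alpha2\|h_t\|^2+2\alpha\kappa^2 .
\]
Let $x_t\coloneqq\E[\delta_t]$. Since $\|h_t\|\ge h_t(a^*)=\pi_t(a^*)\delta_t$, Cauchy--Schwarz gives $x_t^2\le c^*\,\E\|h_t\|^2$. Using $4\kappa^2c^*\le\beta^2$ and then $x^2-\beta^2\ge2\beta(x-\beta)$, which holds for all real $x$,
\[
x_{t+1}-\beta\le x_t-\beta-\frac{\alpha}{2c^*}\bigl(x_t^2-\beta^2\bigr)\le\Bigl(1-\frac{\alpha\beta}{c^*}\Bigr)(x_t-\beta).
\]
The factor $1-\alpha\beta/c^*$ is non-negative, so iterating proves \eqref{eq:last}.

For the last claim, take $\beta=\epsilon/2$, which satisfies $2\kappa\sqrt{c^*}\le\beta\le R\le c^*/\alpha$. For the stated $T$, the first term of \eqref{eq:last} is at most $2R\,e^{-\alpha\epsilon T/(2c^*)}\le\epsilon/2$.
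\end{proof}

\subsection{Proofs for Section~\ref{sec:worst}}
\label{apx:worst}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Since $\delta_t\le2R$, we may assume $\epsilon\le2R$. Then $\kappa=\epsilon/2\le R$ and $\alpha\le1/(3R)$, so Lemma~\ref{lem:step} applies. Adding \eqref{eq:stepdelta} and \eqref{eq:stepD}, and using $|v_t(a)|\le3R$ and \eqref{eq:mean},
\begin{equation}
\label{eq:descent}
\E_t[L_{t+1}]\le L_t-\alpha\|\bar g_t\|^2+9\alpha^2R^2(\delta_t+\kappa).
\end{equation}
By \eqref{eq:mean}, the coordinate of the optimal arm is $\bar g_t(a^*)=\pi_t(a^*)(\delta_t-\kappa)+1/\eta$. It follows that
\begin{equation}
\label{eq:dom}
\|\bar g_t\|^2\ge\frac{\delta_t-\kappa}{2R\eta^2}.
\end{equation}
Indeed, if $\delta_t\ge\kappa$, the left side is at least $\eta^{-2}$ and the right side is at most $\eta^{-2}$. Otherwise the right side is negative.

Let $m\coloneqq\alpha/(8R\eta^2)$. The condition on $\alpha$ says exactly that $9\alpha^2R^2\le m$, so \eqref{eq:descent} and \eqref{eq:dom} give
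\[
\E_t[L_{t+1}]\le L_t-4m(\delta_t-\kappa)+m(\delta_t+\kappa)=L_t-m(3\delta_t-5\kappa).
\]
Take expectations, sum over $t<T$, and use \eqref{eq:range}:
\[
\frac1T\sum_{t=0}^{T-1}\E[\delta_t]\le\frac{5\kappa}{3}+\frac{2R}{3mT}=\frac{5\epsilon}{6}+\frac{64K^2R^2}{3\alpha\epsilon^2T}.
\]
The last term is at most $\epsilon/6$ when $T\ge128K^2R^2/(\alpha\epsilon^3)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:discussion}}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
Again assume $\epsilon\le2R$, so that $\kappa\le R$ and $\alpha\le\epsilon/(960K^2R^2M)\le1/(96RM)\le1/(3R)$. Since $\|h_t\|^2\le2\|\bar g_t\|^2+2\kappa^2$ and $M\ge1/2$, the bound of Lemma~\ref{lem:var} is at most $16M\|\bar g_t\|^2+20M\kappa^2$. Adding \eqref{eq:stepdelta} and \eqref{eq:stepD}, and using $\ell(a)+\kappa\le3R$,
\begin{align*}
\E_t[L_{t+1}]&\le L_t-\alpha\|\bar g_t\|^2+3R\alpha^2\bigl(16M\|\bar g_t\|^2+20M\kappa^2\bigr)\\
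&\le L_t-\tfrac\alpha2\|\bar g_t\|^2+60RM\alpha^2\kappa^2 .
\end{align*}
Inequality~\eqref{eq:dom} holds for every learning rate. Inserting it and telescoping with \eqref{eq:range}, we obtain, for $T$ as in \eqref{eq:worst},
\[
\frac1T\sum_{t=0}^{T-1}\E[\delta_t]\le\kappa+\frac{8R^2\eta^2}{\alpha T}+240K^2R^2M\alpha\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon.\qedhere
\]
\end{proof}

\end{document}
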